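# The Price of Preference Misspecification in RLHF: A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) usually fits a Bradley–Terry (BT) reward to preferences that need not follow the BT model. Variance-reduced preference optimization (VRPO) uses the known reference policy to remove part of the resulting variance. We ask how much error misspecification can create in the first place, and how much of it this knowledge can remove.

Consider $n$ comparisons and a reward class of complexity $d$ and range $B$ that contains the best BT fit. If both responses are drawn independently from one policy, the minimax excess cross-entropy is $\min\{e^{B/2}d/n,(d/n)^{3/4}\}$, up to a factor polynomial in $B$. For $3\log(n/d)\le B\le(n/d)^{1/6}$, its exact order is $B^{1/2}(d/n)^{3/4}$. With two different policies it becomes $B^{1/3}(d/n)^{2/3}$. Maximum likelihood attains both rates, and the lower bounds hold for estimators that know the policies. We also determine the largest possible asymptotic gain of VRPO, up to a constant factor.

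## 1 Introduction

Large language models are commonly aligned with human judgment through pairwise comparisons. A reference policy produces two responses to a prompt, and an annotator picks one. A reward is then fitted under the BT model (Bradley and Terry, 1952), either explicitly (Christiano et al., 2017) or through the policy (Rafailov et al., 2023). Annotators disagree and their choices can be cyclic, so the target of this fit is in general only a projection of the true preferences onto the BT model.

Ye et al. (2025) proposed VRPO to estimate this projection more accurately. Their method combines the known reference policy with an auxiliary preference model, and subtracts a positive semi-definite matrix from the asymptotic covariance. Their analysis does not say how large that matrix, or the remaining covariance, can be. Its remainders also involve the inverse of the smallest Hessian eigenvalue, which can be exponential in the reward range.

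This leads to our question: *when responses are sampled from a reference policy, how much harder can misspecified preferences make reward learning, and how much does knowing the policy recover?*

The theory of misspecified logistic regression suggests a rate of $n^{-1/2}$ until $n$ is exponential in the range (Hazan, Koren and Levy, 2014). We show that independent sampling of the two responses rules this out.

**Our contribution:**

1. We bound the effective dimension of the misspecified BT estimator on $K$ responses by $O(\sqrt{K/\pi_{\min}})$, for every preference function and every reward range. Here $\pi_{\min}$ is the smallest reference probability. Both the part that VRPO removes and the part that it leaves can have this order (Theorem 5.1).
2. We prove a variance–risk inequality with exponent $2/3$, with no condition on the preferences, the reference policy or the number of responses (Theorem 5.2). It gives maximum likelihood the rate $n^{-3/4}$ (Theorem 5.3).
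3. We prove matching lower bounds, valid when the sampling scheme is known. The optimal exponent depends on how the pair is generated (Theorem 5.4 and Table 1).

| Preferences | Generation of the two responses | Excess cross-entropy |
|---|---|---|
| BT | arbitrary | $O(Bd/n)$ |
| arbitrary | independent, one policy | $\Theta\big(B^{1/2}(d/n)^{3/4}\big)$ |
| arbitrary | independent, two policies | $\Theta\big(B^{1/3}(d/n)^{2/3}\big)$ |
| arbitrary | arbitrary | $\Theta\big(B^{1/2}(d/n)^{1/2}\big)$ |

*Table 1. Minimax rates for $3\log(n/d)\le B\le(n/d)^{1/6}$. The middle rows are new. The outer rows are familiar from logistic regression and are included for comparison.*

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 gives an example that explains the exponent. Section 5 states the results, and Section 6 concludes. All proofs are in the Supplementary Material.

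## 2 Related Work

Three lines of research are closest to ours. We describe them and then credit the tools we use.

**Misspecified preference models.** The BT projection has been related to the Borda count (Siththaranjan, Laidlaw and Hadfield-Menell, 2024) and evaluated by its welfare (Gölz, Haghtalab and Yang, 2025). Pukdee, Balcan and Ravikumar (2026) give estimation bounds in terms of a connectivity parameter, with range-dependent constants. Ren and Xie (2026) allow misspecified comparisons with returns in $[0,1]$. Under correct specification, Shah et al. (2016) and Zhu, Jordan and Jiao (2023) bound the parameter error with constants exponential in the range.

**Variance reduction.** Ye et al. (2025) and Frauen et al. (2026) use auxiliary models to improve asymptotic efficiency with preference data. Ostrovskii and Bach (2021) give finite-sample risk bounds in terms of an effective dimension. We determine how large that dimension can be under reference-policy sampling.

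**Misspecified logistic regression.** The general rates are $n^{-1/2}$ and, by exp-concavity, $e^Bd/n$ up to logarithms. Hazan, Koren and Levy (2014) prove the lower bound $\Omega(\sqrt{B/n})$ for $n=O(e^B)$ in dimension at least two, and find the exponent $2/3$ in dimension one. Faster rates are known for regular designs (Chardon, Lerasle and Mourtada, 2024) and for improper predictors (Foster et al., 2018). An improper predictor of comparisons need not correspond to any reward. Our estimator returns a reward, and our policies are arbitrary.

**Tools.** We use the self-concordance of the logistic loss (Bach, 2010) and the passage from variance–risk inequalities to rates (Mammen and Tsybakov, 1999). Theorem 5.1 combines the electrical view of BT estimation (Hendrickx, Olshevsky and Saligrama, 2019) with a Vitali-type covering. Like Hazan, Koren and Levy, we obtain lower bounds by hiding a small slope in a nearly flat direction of the risk.

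## 3 RLHF Preliminaries

**The data.** Prompts and responses range over countable sets. We observe $n$ independent copies of $(X,Y_1,Y_2,Z)$, where $Z=1$ if $Y_2$ is preferred and $Z=0$ otherwise. The preference function $p^*=\mathbb P(Z=1\mid X,Y_1,Y_2)$ is arbitrary. We call the law of $(X,Y_1,Y_2)$ the *design* and distinguish three nested cases.

- **(D1)** Given $X$, both responses are drawn independently from one policy $\pi$. This is the setting of Ye et al. (2025).
- **(D2)** Given $X$, they are drawn independently from policies $\pi_1$ and $\pi_2$.
- **(D3)** The design is arbitrary.

**The model.** Write $W$ for the winning response, $L$ for the losing one, and $\sigma$ for the sigmoid function. A reward $s$ has loss and risk
$$\ell_s=\log\big(1+e^{s(X,L)-s(X,W)}\big),\qquad \mathcal L(s)=\mathbb E\ell_s .$$
For $B\ge1$, let $\mathcal S_B$ be the set of all rewards with values in $[0,B]$. A *BT projection* $r$ is a minimizer of $\mathcal L$ over $\mathcal S_B$. One exists by compactness in the product topology. The excess risk is $\mathcal E(s)=\mathcal L(s)-\mathcal L(r)$.

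**Estimation.** The maximum likelihood estimator (MLE) $\widehat r$ minimizes the empirical mean of $\ell_s$ over a class $\mathcal F$. VRPO subtracts from this objective the loss that an auxiliary preference model predicts for the observed pairs. It then adds back the mean of that prediction under $\pi$.

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 4 An Example: Rare Responses

Take one prompt with a good response, a bad response and $K-2\ge1$ rare responses. Each rare response has reference probability $\epsilon\le1/(8K)$. Put $\lambda=(K-2)\epsilon$, and give the good and the bad response probability $\mu=(1-\lambda)/2$ each.

The good response always beats the bad one. A rare response beats the good one with probability $q$, and loses to the bad one with probability $q$. All other comparisons are fair coins. For $q=1/2$ the rare responses are *polarizing*: half of the annotators rank them first and half rank them last. For $q=1$ the preferences are *cyclic*.

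By symmetry, $\mathcal L$ is minimized by assigning rewards $b,-b,0$ to the good, bad and rare responses, where
$$\lambda q=\mu\,\sigma(-2b)+\lambda\,\sigma(-b). \tag{1}$$
Hence $e^{-2b}\asymp\lambda$. In a rare coordinate, the gradient has variance of order $\epsilon$, while the curvature has order $\epsilon e^{-b}\asymp\epsilon\sqrt\lambda$.

For $K=3$, this suggests an excess risk of order $\min\{\epsilon^{3/2},1/(n\sqrt\epsilon)\}$ from bounded errors in the rare reward. The worst case is $\epsilon=n^{-1/2}$, which gives $n^{-3/4}$. The next section makes this rigorous and shows that no preference function has a worse exponent.

## 5 Theoretical Results

### 5.1 Asymptotic Variance Guarantees

Consider (D1) with one prompt, $K\ge2$ responses of positive probability, and one free parameter per response. In this subsection we impose no range constraint and assume only that $\mathcal L$ has a minimizer $r\in\mathbb R^K$. With $\bar p=\sigma(r(Y_2)-r(Y_1))$ and $\xi=e_{Y_2}-e_{Y_1}$, define
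$$A=\mathbb E[\bar p(1-\bar p)\xi\xi^\top],\qquad V=\mathbb E[(Z-\bar p)^2\xi\xi^\top],\qquad H=\mathbb E[(p^*-\bar p)^2\xi\xi^\top].$$

The centered MLE has asymptotic covariance $A^+VA^+/n$. VRPO with an exact auxiliary model replaces $V$ by $V-H=\mathbb E[p^*(1-p^*)\xi\xi^\top]$ (Ye et al., 2025, Theorem 6.2). The limiting distributions of $2n\mathcal E$ therefore have means
$$\tau_{\rm MLE}=\operatorname{tr}(A^+V),\qquad \tau_{\rm VRPO}=\operatorname{tr}\big(A^+(V-H)\big).$$
Under the BT model, both of these effective dimensions equal $K-1$.

**Theorem 5.1 (Variance inflation).** *Let $\Pi_k$ be the total probability of the $k$ least likely responses. For every preference function,*
$$\tau_{\rm VRPO}\le\tau_{\rm MLE}\le175\sum_{k=1}^K\Pi_k^{-1/2}\le350\sqrt{K/\pi_{\min}} .$$
*In the example of Section 4:*

1. *if $q=1/2$, then $\tau_{\rm VRPO}\ge c\sqrt{K/\pi_{\min}}$;*
2. *if $q=1$, then $\tau_{\rm VRPO}\le K-1$ and $\tau_{\rm MLE}-\tau_{\rm VRPO}\ge c\sqrt{K/\pi_{\min}}$.*

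The bound involves neither the reward range nor the eigenvalues of $A$. For a nearly uniform reference policy, arbitrary misspecification inflates the asymptotic risk by at most a constant factor. With rare responses the inflation can be large. VRPO removes all of it in the cyclic example and does not change its order in the polarizing one.

### 5.2 Finite-Sample Guarantees

For a language model, $\pi_{\min}$ is effectively zero. We return to the general setting of Section 3 and give bounds that do not depend on it.

**Theorem 5.2 (Variance–risk inequality).** *Let $s\in\mathcal S_B$, $\mathcal E=\mathcal E(s)$ and $\mathcal V=\mathbb E(\ell_s-\ell_r)^2$. For every preference function,*
$$\mathcal V\le C\{(B\mathcal E)^{2/3}+B^2\mathcal E\}\ \text{ under (D1)},\qquad 
\mathcal V\le C\{(B\mathcal E)^{1/2}+B^2\mathcal E\}\ \text{ under (D2)}.$$
*In both cases we also have $\mathcal V\le CBe^{B/2}\mathcal E$.*

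The difficult comparisons are *upsets*, in which the response with the lower reward wins. Optimality of $r$ limits the probability of an upset across any reward level. Under (D1), the limit is the square of the policy's smoothed density at that level. Thus, wherever the curvature is small, upsets are quadratically rare. Under (D2), the square becomes a product of two densities, only one of which need be small.

**Theorem 5.3 (Rates for maximum likelihood).** *Suppose $\mathcal F\subset\mathcal S_B$ has a $1/n$-net in the supremum norm with at most $2^d$ elements, where $d\ge1$. Let $z>0$ and $\eta=(d+z)/n$. With probability at least $1-e^{-z}$,*
$$\mathcal E(\widehat r)\le2\inf_{s\in\mathcal F}\mathcal E(s)+C\rho(\eta),$$
*where*
$$\rho(\eta)=\begin{cases}\min\{B^{1/2}\eta^{3/4}+B^2\eta,\ Be^{B/2}\eta\}&\text{under (D1)},\\ \min\{B^{1/3}\eta^{2/3}+B^2\eta,\ Be^{B/2}\eta\}&\text{under (D2)},\\ (B\eta)^{1/2}+B\eta&\text{under (D3)}.\end{cases}$$
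*If $p^*$ follows the BT model with a reward in $\mathcal S_B$, one may take $\rho(\eta)=B\eta$.*

The class need not be convex, so bounded neural reward models are covered. The first term accounts for misspecification of the reward class. The second holds however badly the preference model is misspecified.

### 5.3 Minimax Optimality

For integers $1\le d\le n$ and $j=1,2,3$, let
$$\mathfrak M_j=\sup_{\text{design},\,\mathcal F}\ \inf_{\widetilde r}\ \sup_{p^*}\ \mathbb E\,\mathcal E(\widetilde r).$$
The outer supremum is over designs satisfying (D$j$) and classes $\mathcal F\subset\mathcal S_B$ with $|\mathcal F|\le2^d$. The estimator $\widetilde r$ knows the design and $\mathcal F$, may be randomized, and may return any real-valued reward. The inner supremum is over preference functions that have a BT projection in $\mathcal F$.

**Theorem 5.4 (Minimax rates).** *Let $\delta=d/n$.*

*(a) For every $B\ge1$,*
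$$c\min\{e^{B/2}\delta,\ \delta^{3/4}\}\le\mathfrak M_1\le CB^2\min\{e^{B/2}\delta,\ \delta^{3/4}\}.$$
*Three responses per prompt suffice for the lower bound.*

*(b) If $3\log(1/\delta)\le B\le\delta^{-1/6}$, then*
$$\mathfrak M_1\asymp B^{1/2}\delta^{3/4},\qquad \mathfrak M_2\asymp B^{1/3}\delta^{2/3},\qquad \mathfrak M_3\asymp B^{1/2}\delta^{1/2}.$$

The upper bounds are attained by the MLE, which does not know the design. The lower bounds cover one-stage and two-stage VRPO, with unlimited unlabeled responses and any auxiliary model trained on the data. In the range of part (b), knowing the reference policy therefore improves the worst case by at most a constant factor. Drawing both responses from that policy improves the exponent.

## 6 Conclusion

Under reference-policy sampling, preference misspecification changes the rate of reward learning from $d/n$ to $(d/n)^{3/4}$, up to polynomial factors in $B$. This lasts until $n$ reaches order $de^{2B}$. VRPO can gain an unbounded factor on particular problems, but cannot improve this exponent.

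Two questions remain open. Outside the range of Theorem 5.4(b), we determine $\mathfrak M_1$ only up to a factor $B^2$. Also, our lower bounds concern the cross-entropy and do not imply lower bounds on the value of the fine-tuned policy.

---

# Supplementary Material

Section S.1 derives two consequences of the optimality of $r$. Sections S.2–S.5 prove the four theorems in order.

## S.1 Consequences of Optimality

Fix a prompt, omit it from the notation, and assume (D2). Put $T=r(L)-r(W)$ and $U=\{T>1\}$. We use the elementary bounds
$$\tfrac14e^{-|t|}\le\sigma'(t)\le e^{-|t|},\qquad \sigma(t)\le e^t,\qquad \sigma(t)\le 1\{t>1\}+4\sigma'(t). \tag{2}$$
Define
$$a_j(t)=\sum_y\pi_j(y)e^{-|r(y)-t|},\qquad \nu_{j,t}(y)=\frac{\pi_j(y)e^{-|r(y)-t|}}{a_j(t)}.$$
Under (D1) we drop the index $j$. We then write $a=a_-+a_+$ for the contributions of $r(y)\le t$ and $r(y)>t$.

Call a bounded function $h$ *feasible* if $r+\varepsilon h\in\mathcal S_B$ for small $\varepsilon>0$. In the setting of Theorem 5.1, every $h$ counts as feasible. Optimality gives
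$$\mathbb E[\sigma(T)\{h(L)-h(W)\}]\ge0\quad\text{for feasible }h. \tag{3}$$

**Cut inequality.** Take $h=-1\{r>t\}$, which is feasible for $t>0$. Then
$$\mathbb E[\sigma(T);\,r(W)\le t<r(L)]\le\mathbb E[\sigma(T);\,r(L)\le t<r(W)].$$
On the left, $\sigma(T)\ge1/2$. On the right, $\sigma(T)\le e^{-|r(Y_1)-t|}e^{-|r(Y_2)-t|}$, and the two responses lie on opposite sides of $t$. By independence,
$$\mathbb P\big(r(W)\le t<r(L)\big)\le\begin{cases}2a_1(t)a_2(t)&\text{under (D2)},\\ 4a_-(t)a_+(t)\le a(t)^2&\text{under (D1)}.\end{cases} \tag{4}$$
In the setting of Theorem 5.1, this holds for all real $t$.

**Balance inequality.** For bounded $\phi\ge0$, take $h=-\phi1\{r>1\}$. On $U$ we have $r(L)>1$, so (2) and (3) give
$$\mathbb E[1_U\phi(L)]\le2\,\mathbb E[1_U\phi(W)]+8\,\mathbb E[\sigma'(T)\phi(W)]. \tag{5}$$
The choice $h=\phi1\{r<B-1\}$ gives the same inequality with $\phi(W)$ and $\phi(L)$ exchanged.

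## S.2 Proof of Theorem 5.1

For $v$ with zero sum, write $\|v\|_*^2=v^\top A^+v=\sup_g (v^\top g)^2/g^\top Ag$, the supremum being over nonconstant $g$. We have $|Z-\bar p|=\sigma(T)$, and $\sigma(T)^2\le\sigma'(T)$ when $T\le0$. Therefore
$$\tau_{\rm MLE}\le K-1+\mathbb E\big[1\{T>0\}\|e_L-e_W\|_*^2\big]. \tag{6}$$
We decompose
$$e_L-e_W=(e_L-\nu_{r(L)})+(\nu_{r(L)}-\nu_{r(W)})+(\nu_{r(W)}-e_W). \tag{7}$$
Put $\alpha_{yy'}=\pi(y)\pi(y')e^{-|r(y)-r(y')|}$ and $Q(g)=\sum_{\{y,y'\}}\alpha_{yy'}(g(y)-g(y'))^2$. By (2), $Q(g)\le2g^\top Ag$.

**Step 1: The middle term.** Except at the finitely many reward values,
$$\frac{d}{dt}\nu_t^\top g=\frac2{a(t)^2}\sum_{r(y)<t<r(y')}\alpha_{yy'}\{g(y')-g(y)\}.$$
Integrate over $I=[t_0,t_1]$ and apply Cauchy–Schwarz:
$$\begin{aligned}\{(\nu_{t_1}-\nu_{t_0})^\top g\}^2&\le Q(g)\sum_{r(y)<r(y')}\alpha_{yy'}\Big(\int_{I\cap[r(y),r(y')]}\frac{2\,dt}{a(t)^2}\Big)^2\\&=8Q(g)\iint_{t_0<t<t'<t_1}\frac{a_-(t)\,e^{t-t'}a_+(t')}{a(t)^2a(t')^2}\,dt'\,dt.\end{aligned}$$
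Since $a'=a_+-a_-$, we have $(e^{-t}/a)'=-2e^{-t}a_+/a^2$. Hence $\int_t^{t_1}e^{t-t'}a_+(t')a(t')^{-2}dt'\le1/(2a(t))$. It follows that
$$\|\nu_{t_1}-\nu_{t_0}\|_*^2\le8\int_Ia(t)^{-2}dt.$$
By (4) and Fubini's theorem,
$$\mathbb E\big[1\{T>0\}\|\nu_{r(L)}-\nu_{r(W)}\|_*^2\big]\le32\int\frac{a_-a_+}{a^2}\le16(K-1). \tag{8}$$
The last step uses $(a_+/a)'=2a_-a_+/a^2$ on each of the at most $K-1$ gaps between consecutive reward values.

**Step 2: The end terms.** Jensen's inequality gives $\{(e_y-\nu_{r(y)})^\top g\}^2\le Q(g)/\{\pi(y)a(r(y))\}$. Define
$$u_+(y)=\frac{\mathbb P(W=y,T>0)}{2\pi(y)},\qquad u_-(y)=\frac{\mathbb P(L=y,T>0)}{2\pi(y)},\qquad u=\min(u_+,u_-).$$
Stationarity in coordinate $y$ gives
$$\pi(y)u_+(y)\le\mathbb E[\sigma(T);W=y]=\mathbb E[\sigma(T);L=y]\le2\pi(y)\{u_-(y)+a(r(y))\}.$$
The same holds with $u_+$ and $u_-$ exchanged, so $u_++u_-\le3u+2a(r)$. Consequently
$$\mathbb E\big[1\{T>0\}\big(\|e_W-\nu_{r(W)}\|_*^2+\|e_L-\nu_{r(L)}\|_*^2\big)\big]\le8K+12\sum_y\frac{u(y)}{a(r(y))}. \tag{9}$$

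**Step 3: A covering argument.** We claim that for every $\theta>0$,
$$\pi(S_\theta)\le8/\theta^2,\qquad\text{where }S_\theta=\{y:u(y)\ge\theta\,a(r(y))\}. \tag{10}$$
Say that $y$ *reaches* $z$ if the responses with reward strictly between $r(y)$ and $r(z)$ have total probability at most $u(y)/2$.

Fix $z$ and put $t=r(z)$. By (4) at $t$ and its left limit, the event $\{T>0,\ r(W)\le t\le r(L)\}$ has probability at most $2a(t)^2$. If $y$ reaches $z$ and $r(y)\le t$, the part of this event with $W=y$ has probability at least $2\pi(y)\{u_+(y)-u(y)/2\}\ge\pi(y)u(y)$. If $r(y)>t$, the same bound holds for the part with $L=y$. Thus
$$\sum_{y\text{ reaches }z}\pi(y)u(y)\le4a(r(z))^2. \tag{11}$$

Choose $z_1\in S_\theta$ with the smallest $u$, and delete every element of $S_\theta$ that reaches it, including $z_1$. Repeat until nothing remains. By (11) and minimality, step $i$ deletes probability at most $4a(r(z_i))^2/u(z_i)\le4u(z_i)/\theta^2$.

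The probability strictly between any two selected responses exceeds half the larger of their $u$-values. Order the selected responses by reward. For each one except the last, $u$ is at most twice the probability of the open gap to the next. For the last, $u\le u_+$ is at most the probability above it. These sets are disjoint, so $\sum_iu(z_i)\le2$. This proves (10).

By (10), the $k$th largest value of $u/a(r)$ is at most $\sqrt{8/\Pi_k}$. Combining (6)–(9),
$$\tau_{\rm MLE}\le49(K-1)+24K+36\sqrt8\sum_k\Pi_k^{-1/2}\le175\sum_k\Pi_k^{-1/2}.$$
The other two inequalities follow from $H\succeq0$ and $\Pi_k\ge k\pi_{\min}$.

**Step 4: The examples.** Here $\lambda\le1/8$ and $\mu\ge7/16$. The right side of (1) decreases from $(\mu+\lambda)/2>\lambda$ to zero, so (1) has a root $b>0$. It satisfies $\mu e^{-2b}/2\le\lambda$, and hence $e^{-2b}\le5\lambda$. For a rare response $y$,
$$A_{yy}\le2\epsilon(e^{-b}+\lambda)\le6\epsilon\sqrt\lambda.$$
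Taking $g=e_y$ gives $\|e_y-e_{\rm good}\|_*^2\ge1/(6\epsilon\sqrt\lambda)$.

The pair $\{y,\text{good}\}$ has probability $2\mu\epsilon$. On this pair, $p^*(1-p^*)=1/4$ if $q=1/2$, and $(p^*-\bar p)^2\ge1/4$ if $q=1$. Summing over the rare responses gives both lower bounds, because $(K-2)/\sqrt\lambda\ge c\sqrt{K/\epsilon}$.

Finally, if $q=1$, only pairs of rare responses contribute to $V-H$, and on these $p^*=\bar p$. Thus $V-H\preceq A$ and $\tau_{\rm VRPO}\le K-1$. ∎

## S.3 Proof of Theorem 5.2

The reward $r$ minimizes the conditional risk at every prompt of positive probability, and the claimed bounds are concave in $\mathcal E$. By Jensen's inequality it suffices to treat one prompt.

Put $g=s-r\in[-B,B]$ and $\Delta=g(L)-g(W)$. Taylor's formula gives
$$\ell_s-\ell_r=\sigma(T)\Delta+R(T,\Delta),\qquad R(t,v)=\int_0^v(v-x)\sigma'(t+x)\,dx .$$
We have $R(-t,-v)=R(t,v)$ and $0\le R(t,v)\le|v|$, and $R(t,\cdot)$ increases on $[0,\infty)$. Let $\psi(v)=v^2/(2+v)$, so that $\psi(v)\ge v^2/(4B)$ on $[0,2B]$. Since $\sigma'(t+x)\ge e^{-|x|}\sigma'(t)$,
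$$R(t,v)\ge\sigma'(t)(e^{-|v|}+|v|-1)\ge\sigma'(t)\psi(|v|). \tag{12}$$

The direction $g$ is feasible, so (3) gives $\mathbb ER(T,\Delta)\le\mathcal E$. By symmetry, $R(T,\Delta)$ does not depend on which response wins. Hence the functions
$$\kappa_j(y)=\sum_{y'}\pi_j(y')R\big(r(y)-r(y'),\,g(y)-g(y')\big)$$
satisfy $\mathbb E\kappa_2(Y_1)=\mathbb E\kappa_1(Y_2)\le\mathcal E$. From (2) and (12),
$$\mathcal V\le2\,\mathbb E[\sigma(T)^2\Delta^2]+4B\mathcal E\le2\,\mathbb E[1_U\Delta^2]+36B\mathcal E. \tag{13}$$
It remains to bound $\mathbb E[1_U\Delta^2]$.

**Step 1: Local medians.** Let $G_j(t)\in[-B,B]$ be a median of $g$ under $\nu_{j,t}$. For an interval $I$, let $\Omega(I)$ be the diameter of $\{G_j(t):t\in I,\ j=1,2\}$. On $U$, put $\Omega=\Omega([r(W),r(L)])$. We show that
$$\mathbb E[1_U\Omega^2]\le CB^2\mathcal E. \tag{14}$$

For an integer $i$, let $\omega_i=\Omega([i-1,i+1])$, and take $t,t'\in[i-1,i+1]$. Under $\nu_{1,t}\otimes\nu_{2,t'}$, we have $|g(y)-g(y')|\ge|G_1(t)-G_2(t')|$ with probability at least $1/4$. Also $\nu_{j,t}\le e^2\nu_{j,i}$, and
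$$a_1(i)a_2(i)\,\nu_{1,i}(y)\nu_{2,i}(y')\le4\pi_1(y)\pi_2(y')\,\sigma'(r(y)-r(y')).$$
With (12), these facts give $a_1(i)a_2(i)\psi(|G_1(t)-G_2(t')|)\le C\mathcal E$. Since $\omega_i\le2\sup_{t,t'}|G_1(t)-G_2(t')|$ and $\psi(2v)\le4\psi(v)$,
$$a_1(i)a_2(i)\psi(\omega_i)\le C\mathcal E. \tag{15}$$

On $U$, the overlapping intervals $[i-1,i+1]$ with $r(W)<i<r(L)$ cover $[r(W),r(L)]$. There are at most $B$ of them. Summing over these $i$, we have $\Omega\le\min\{2B,\sum\omega_i\}$. By Cauchy–Schwarz,
$$\sum\psi(\omega_i)\ge\frac{(\sum\omega_i)^2}{2B+\sum\omega_i}\ge\frac{\Omega^2}{4B}.$$
Now (4) gives $\mathbb E[1_U\Omega^2]\le8B\sum_{0<i<B}a_1(i)a_2(i)\psi(\omega_i)$, and (15) proves (14).

**Step 2: Deviations from the medians.** Define
$$D_+(y)=\big(g(y)-\max_jG_j(r(y))\big)_+,\qquad D_-(y)=\big(\min_jG_j(r(y))-g(y)\big)_+,$$
and $D=D_++D_-$. Then $D\le2B$ and $D^2=D_+^2+D_-^2$. On $U$,
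$$|\Delta|\le\Omega+D(W)+D(L). \tag{16}$$
Under $\nu_{j,r(y)}$, we have $|g(y)-g(y')|\ge D(y)$ with probability at least $1/2$. Therefore (12) gives $\kappa_j(y)\ge a_j(r(y))D(y)^2/(32B)$, and so
$$\mathbb E[\sigma'(T)\{D(W)^2+D(L)^2\}]\le64B\mathcal E. \tag{17}$$
Apply (5) to $D_+^2$, and its exchanged form to $D_-^2$. This yields
$$\mathbb E[1_U\{D(W)^2+D(L)^2\}]\le3\,\mathbb E[1_UD_+(W)^2]+3\,\mathbb E[1_UD_-(L)^2]+CB\mathcal E. \tag{18}$$
The reflection $(r,s,W,L)\mapsto(B-r,B-s,L,W)$ preserves the hypotheses and exchanges the two expectations on the right. It is therefore enough to bound the first.

**Step 3: Winners whose reward is raised.** Consider an outcome in $U$ with winner $y$, loser $y'$ drawn from $\pi_j$, and $v=D_+(y)>0$. By (14), outcomes with $\Omega>v/2$ contribute at most $CB^2\mathcal E$ to $\mathbb E[1_UD_+(W)^2]$.

Suppose that $\Omega\le v/2$. For every $t\in[r(y),r(y')]$, we have $G_j(t)\le g(y)-v/2$. Hence the set $F=\{g\le g(y)-v/2\}$ has $\nu_{j,t}(F)\ge1/2$. For $z\in F$,
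$$R\big(r(y)-r(z),\,g(y)-g(z)\big)\ge\frac v4\int_0^{v/4}\sigma'(r(y)+x-r(z))\,dx .$$
Summing over $F$ with weights $\pi_j$ and using (2),
$$\kappa_j(y)\ge\frac v{32}\int_0^{\min(T,v/4)}a_j(r(y)+x)\,dx. \tag{19}$$
Fix $\theta>0$ and distinguish three cases.

*Case 1: $T\le v/4$.* Since $T>1$, every $z$ with $r(z)\in[r(y),r(y')]$ satisfies $\int_{r(y)}^{r(y')}e^{-|t-r(z)|}dt\ge1/2$. By (19),
$$\pi_j\{z:r(y)\le r(z)\le r(y')\}\le64\kappa_j(y)/v.$$
For fixed $y$ and $j$, these sets are nested as $y'$ varies, and each contains its $y'$. So all losers $y'$ in this case together have $\pi_j$-probability at most $64\kappa_j(y)/v$. Multiplying by $v^2$ and averaging over $y$, the contribution is at most $256B\mathcal E$.

*Case 2: $T>v/4$, and $a_j\ge\theta$ on at least half of $[r(y),r(y)+v/4]$.* Then (19) gives $v^2\le256\kappa_j(y)/\theta$. The contribution is at most $512\mathcal E/\theta$.

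*Case 3: all remaining outcomes.* Let $\Gamma=\{t\in(0,B):\min_ja_j(t)<\theta\}$. The set $\Gamma\cap[r(W),r(L))$ has length at least $v/8$, so
$$v^2\le16B\,\big|\Gamma\cap[r(W),r(L))\big|.$$
By (4), the contribution is at most $32B\int_\Gamma a_1a_2$. Under (D1), the integral is at most $B\theta^2$. Under (D2), it is at most $\theta\int(a_1+a_2)=4\theta$.

Together with (13), (14), (16) and (18), we obtain
$$\mathcal V\le C\big(B^2\mathcal E+\mathcal E/\theta+B^2\theta^2\big)\ \text{ under (D1)},\qquad \mathcal V\le C\big(B^2\mathcal E+\mathcal E/\theta+B\theta\big)\ \text{ under (D2)}.$$
Minimizing over $\theta>0$ proves the first two claims.

**Step 4: The exponential bound.** Write $D^2=\phi_1+\phi_2$, with $\phi_1=D^21\{r\ge B/2\}$. As in (18), the left side of (18) is at most
$$3\,\mathbb E[1_U\phi_1(W)]+3\,\mathbb E[1_U\phi_2(L)]+CB\mathcal E.$$
Wherever either integrand is nonzero, $0<T\le B/2$, and hence $1\le4e^{B/2}\sigma'(T)$. By (17), the sum is at most $CBe^{B/2}\mathcal E$. Combine this with (13), (14), (16) and $B\le Ce^{B/2}$. ∎

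## S.4 Proof of Theorem 5.3

For $s\in\mathcal S_B$, we have $|\ell_s-\ell_r|\le B$. Under (D3), this gives
$$\mathcal V\le B\{\mathcal L(s)+\mathcal L(r)\}\le B(2\log2+\mathcal E).$$
If the BT model holds, then $\mathbb E[\sigma(T)^2\mid X,Y_1,Y_2]=\sigma'(T)$. The first inequality in (13), which holds for any design, and (12) then give $\mathcal V\le CB\mathcal E$. Under (D1) and (D2), we use Theorem 5.2.

Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-z}$, every $s$ in the net satisfies
$$|(\mathbb E_n-\mathbb E)(\ell_s-\ell_r)|\le C\big(\sqrt{\mathcal V\eta}+B\eta\big),$$
where $\mathbb E_n$ is the empirical mean. For $\varepsilon,M>0$, Young's inequality gives
$$\eta^{1/2}(B\mathcal E)^{1/3}\le\varepsilon\mathcal E+C_\varepsilon B^{1/2}\eta^{3/4},\qquad \eta^{1/2}(B\mathcal E)^{1/4}\le\varepsilon\mathcal E+C_\varepsilon B^{1/3}\eta^{2/3},$$
and $(\eta M\mathcal E)^{1/2}\le\varepsilon\mathcal E+M\eta/\varepsilon$. In every case, the deviation is therefore at most $\mathcal E(s)/3+C\rho(\eta)$.

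Replacing a reward by its net point changes the loss by at most $2/n\le2\rho(\eta)$, so the bound extends to $\mathcal F$. Since $\mathbb E_n\ell_{\widehat r}\le\mathbb E_n\ell_s$, we conclude that $\frac23\mathcal E(\widehat r)\le\frac43\mathcal E(s)+C\rho(\eta)$ for every $s\in\mathcal F$. ∎

## S.5 Proof of Theorem 5.4

The upper bounds follow by integrating the tail in Theorem 5.3, since $\rho((d+z)/n)\le(1+z)\rho(\delta)$. For part (b), note that $B\le\delta^{-1/6}$ implies $B^2\delta\le B^{1/2}\delta^{3/4}\le B^{1/3}\delta^{2/3}$ and $B\delta\le1$. We turn to the lower bounds.

**Step 1: Reduction to one prompt.** For distinct responses $i,j$, let $w_{ij}$ be the probability of drawing the unordered pair. Let $P(i,j)$ be the probability that this pair is drawn and $i$ wins. Any nonnegative array with $P(i,j)+P(j,i)=w_{ij}$ defines a preference function that ignores the order of presentation. Identical responses are compared by a fair coin.

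A reward $r$ minimizes $\mathcal L$ over all real-valued rewards if and only if
$$\sum_{j\ne i}P(i,j)=\sum_{j\ne i}w_{ij}\sigma(r_i-r_j)\quad\text{for all }i. \tag{20}$$
In that case, with kl denoting the Bernoulli divergence,
$$\mathcal E(s)=\sum_{\{i,j\}}w_{ij}\,\mathrm{kl}\big(\sigma(r_i-r_j),\sigma(s_i-s_j)\big). \tag{21}$$
The *BT array* of $r$ is $P(i,j)=w_{ij}\sigma(r_i-r_j)$. To *push* $\gamma$ along $i\to j$ means to move mass $\gamma$ from $P(j,i)$ to $P(i,j)$. Pushing around a cycle preserves (20).

Suppose one design admits arrays $P_\pm$ satisfying (20) for rewards $r_\pm\in\mathcal S_B$, such that
$$\chi^2(P_+\|P_-)\le C\delta,\qquad \mathcal E_+(s)+\mathcal E_-(s)\ge S\quad\text{for all }s. \tag{22}$$
We claim that the minimax risk is then at least $cS$.

Take $d$ equally likely prompts with this design, and choose an independent uniform sign at each. Let $\mathcal F$ consist of the $2^d$ resulting projections. Sample distributions $\mathsf P,\mathsf Q$ that differ in one sign have $\mathrm{KL}(\mathsf P\|\mathsf Q)\le(n/d)C\delta=C$, where $\mathsf P$ carries the plus sign. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\int\min(d\mathsf P,d\mathsf Q)\ge\frac12e^{-\mathrm{KL}(\mathsf P\|\mathsf Q)}$. So each prompt contributes at least $e^{-C}S/(4d)$ to the average risk, which proves the claim.

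**Step 2: Part (a).** Put
$$b=\min\{B,\,1+\tfrac12\log(1/\delta)\},\qquad \lambda=e^{-b},\qquad \zeta=\sqrt\delta\,e^{b-1}\le1.$$
Use the responses bad, $\star$ and good, with probabilities $(1-\lambda)/2$, $\lambda$ and $(1-\lambda)/2$. Let $r_\pm$ take the values $0$, $(b\pm\zeta)/2$ and $b$ on them.

Obtain $P_\pm$ from the BT array of $r_\pm$ by pushing $\lambda/32$ around $\text{bad}\to\star\to\text{good}\to\text{bad}$. The three entries that lose mass are initially at least $\lambda/16$. Hence all six entries are finally at least $\lambda/32$. Four entries differ between $P_+$ and $P_-$, each by at most $\lambda\zeta e^{-(b-1)/2}\le2\zeta\lambda^{3/2}$. Thus $\chi^2\le512\zeta^2\lambda^2\le C\delta$.

For the separation, keep only the pair $\{\star,\text{good}\}$ in (21). Its weight is at least $\lambda/2$. We have $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$, and $(\sqrt\sigma)'\ge ce^{-b/4}$ on $[-(b+1)/2,-(b-1)/2]$. Hence (22) holds with
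$$S=c\lambda\zeta^2e^{-b/2}\asymp\delta e^{b/2}\asymp\min\{e^{B/2}\delta,\ \delta^{3/4}\}.$$

**Step 3: Three designs for part (b).** If $1/\delta$ is bounded by a universal constant, then so is $B$, and the lower bounds follow from (a). We may therefore assume that $\delta$ is small and $N=4\lfloor B/4\rfloor$ is large. Use the responses $0,1,\dots,N,\star$, with
$$r_\pm(k)=k,\qquad r_-(\star)=N/4,\qquad r_+(\star)=3N/4.$$
Choose parameters as follows.

| Design | $m$ | $\gamma$ | $\epsilon$ | $\epsilon N^2$ |
|---|---|---|---|---|
| (D1) | $\delta^{1/4}N^{-1/2}$ | $m^2/8$ | $2m^3$ | $2N^{1/2}\delta^{3/4}$ |
| (D2) | $(\delta/N)^{1/3}$ | $m/(16N)$ | $m^2/N$ | $N^{1/3}\delta^{2/3}$ |
| (D3) | $(\delta/N)^{1/2}$ | $1/(48N)$ | $m/N$ | $N^{1/2}\delta^{1/2}$ |

- For (D1), set $\pi(\star)=m^2$ and $\pi(k)=m$ for $0<k<N$. Split the rest equally between $0$ and $N$.
- For (D2), set $\pi_1(\star)=m/N$ and make $\pi_1$ uniform elsewhere. Set $\pi_2(\star)=0$ and $\pi_2(k)=m$ for $0<k<N$. Split the rest of $\pi_2$ equally between $0$ and $N$.
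- For (D3), give weight $1/(4N)$ to each distinct pair among $\{k-1,k\}$ and $\{0,k\}$ for $1\le k\le N$, and to $\{0,\star\}$ and $\{N,\star\}$. Give weight $m/N$ to $\{\star,k\}$ for $0<k<N$. Put the rest on $(0,0)$.

The assumptions on $B$ give $e^{-N/4}\le e\delta^{3/4}\le\delta^{7/12}\le m\le N^{-2}$. In all three cases, substitution shows that
$$\begin{gathered}w_{k-1,k}\ge12\gamma\ \text{ and }\ w_{0k}\ge4\gamma\quad(1\le k\le N),\\ w_{\star k}=\epsilon\quad(0<k<N),\qquad 4\gamma\le w_{\star0}=w_{\star N}\le\epsilon e^{N/4},\\ \epsilon N^2\le48\gamma,\qquad N^2\epsilon^2/\gamma\le48\delta.\end{gathered} \tag{23}$$
In particular, $(N+1)\epsilon\le\gamma$ for large $N$.

**Step 4: The two preference functions.** Start from the BT array of $r_-$. Push $\gamma$ around the cycle
$$0\to\star\to N\to N-1\to\dots\to0.$$
For each $2\le k\le N$, also push $\gamma/N$ around $0\to k\to k-1\to\dots\to0$. Call the result $P_-$.

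Each entry $P(k-1,k)$ starts at $3\gamma$ or more and loses at most $2\gamma$. Every other entry that loses mass starts at $2\gamma$ or more and loses at most $\gamma$. So $P_-$ is nonnegative and satisfies (20) for $r_-$. Moreover, both entries of $\{0,\star\}$ are at least $\gamma$, and both entries of each $\{0,k\}$ are at least $\gamma/N$.

For $0\le k\le N$, put
$$\epsilon_k=w_{\star k}\{\sigma(3N/4-k)-\sigma(N/4-k)\}.$$
By (23), $0\le\epsilon_k\le\epsilon$. Obtain $P_+$ from $P_-$ by pushing $\epsilon_k$ along $0\to k$ for each $k\ge1$, and $\sum_{k=0}^N\epsilon_k$ along $\star\to0$. All entries remain nonnegative.

The total winning mass of each $k\ge0$ falls by $\epsilon_k$, and that of $\star$ rises by $\sum_k\epsilon_k$. These are exactly the changes in the right side of (20) when $r_-$ is replaced by $r_+$. Hence $P_+$ satisfies (20) for $r_+$, and
$$\chi^2(P_+\|P_-)\le\frac{2N\epsilon^2}{\gamma/N}+\frac{2(N+1)^2\epsilon^2}{\gamma}\le C\delta.$$

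**Step 5: Separation.** Let $s$ be any reward. If $s(k)-s(k-1)<1/2$ for some $k$, then (21) and (23) give $\mathcal E_+(s)\ge c\gamma\ge c\epsilon N^2/48$.

Otherwise, at most $N/4+1$ integers $k$ satisfy $|s(\star)-s(k)|\le N/16$. So at least $N/4$ integers $k\in[N/4,3N/4]$ have $|s(\star)-s(k)|>N/16$. For each of them, $r_-(\star)\le k\le r_+(\star)$. One of the two rewards $r_\pm$ therefore gives probability at least $1/2$ to an outcome to which $s$ gives probability at most $e^{-N/16}$. The corresponding divergence in (21) is at least $N/32-\log2\ge N/64$. Summing over $k$ gives $\mathcal E_+(s)+\mathcal E_-(s)\ge\epsilon N^2/256$.

Thus (22) holds with $S=c\epsilon N^2$. Since $N\asymp B$, the last column of the table gives the three lower bounds. ∎
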